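# How to Use Expert Advice with One Roll of a Die

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert advice algorithm that makes one random choice before the game is a list of deterministic algorithms, which we call *seeds*. Under the 0/1 loss, an adversary can force any one seed to err twice as often as the best expert. We ask how many seeds it can hurt on the same sequence, and how badly. For binary prediction the answer is exact. We give an algorithm whose $k$th worst seed makes at most $(\frac{2^k}{2^k-1}+o(1))L^*$ mistakes, where $L^*$ is the loss of the best expert. This holds for all $k$ at once, however long the list. No algorithm has a smaller ratio for any $k$ below the number $N$ of experts.

We then count the seeds needed for regret $C\sqrt{U\ln N}$, where $U\ge L^*$ is known, $C>1$, and $N$ is at least logarithmic in $U$. To succeed with probability $1-\delta$ takes $(1+o(1))\frac1{2\delta}\log_2(U/\ln N)$ equally likely seeds, whereas the same bound in expectation takes $\Theta(\sqrt{U/\ln N})$. Logarithmically many seeds are needed even for two experts, whenever $\delta<1/2$. The algorithm also handles any finite alphabet and seeds drawn from an unknown biased source.

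**Keywords:** online prediction, expert advice, barely random algorithms, mistake bounds

## 1. Introduction

In prediction with expert advice (Vovk, 1990; Littlestone & Warmuth, 1994; Cesa-Bianchi et al., 1997), a learner guesses outcomes one at a time after hearing the guesses of $N$ experts. Its *regret* is its own loss minus the loss $L^*$ of the best expert. When the loss counts mistakes, a regret bound of the canonical form $C\sqrt{L^*\ln N}$ requires randomization, since a deterministic learner can be forced to make $2L^*$ mistakes.

Yaroshinsky, El-Yaniv, and Seiden (2004) use randomness in two ways. Their algorithm RDWM is *barely random*: it draws one number before the game and is deterministic afterwards. Their algorithm WMVP, in its 0/1 loss version, draws a fresh expert in every trial. Both are judged by their expected regret.

Suppose that a single roll of an $m$-sided die has to supply all the randomness in the 0/1 loss game. The learner is then committed to one of $m$ deterministic algorithms, and an expectation says little about its risk. The same average can come from many mediocre faces of the die or from one very bad face. We therefore ask: *how bad can the $k$th worst face be?*

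The adversary can force any $k$ faces to make $(1+1/k)L^*$ mistakes on average, so one might expect the answer to approach $L^*$ at rate $1/k$. We show that the rate is exponential. The learner cannot avoid this excess loss, but it can decide which faces bear it. The optimal ratios for the worst, second worst, third worst and later faces are
$$2,\quad \tfrac43,\quad \tfrac87,\quad \tfrac{16}{15},\quad\dots$$
They do not depend on $m$, and one algorithm attains them all.

## 2. Problem definition, related work and our results

Let $\mathcal D=\{0,\dots,q-1\}$, with $q\ge2$ and $N\ge2$. In trial $t$ each expert announces a letter, the learner predicts a letter, and the outcome $y_t\in\mathcal D$ is revealed. Each wrong prediction costs 1. A *sequence* specifies the advice and outcomes of finitely many trials.

An *$m$-seed algorithm* is a list of $m$ deterministic online algorithms. One of them is drawn before the game, uniformly unless stated otherwise. The adversary is oblivious: it knows the list and can simulate every seed, but it does not see the draw. We write $M_i$ for the number of mistakes of seed $i$, and
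$$M_{(1)}\ge M_{(2)}\ge\dots\ge M_{(m)}$$
for these numbers in sorted order. Throughout, $U$ is a positive integer. The *ratio of rank $k$* is
$$\limsup_{U\to\infty}\ \frac1U\sup\{M_{(k)} : \text{sequences with } L^*\le U\}.$$

### 2.1. Deterministic and fully randomized algorithms

Weighted Majority (Littlestone & Warmuth, 1994) can be tuned to the optimal deterministic ratio 2. With unlimited randomness, binary outcomes and a known bound $U\ge L^*$, Cesa-Bianchi et al. (1997) obtain expected regret $\sqrt{U\ln N}+O(\ln N)$, with an optimal leading constant. Filmus et al. (2023) refine the comparison between these two extremes, and Brânzei and Peres (2019) treat larger alphabets.

Without a bound on $L^*$, WMVP attains a canonical bound asymptotically on any alphabet. AdaHedge (de Rooij et al., 2014) has expected loss at most $L^*+O(\sqrt{L^*\ln N}+\ln N)$ on every sequence.

### 2.2. Algorithms with few random bits

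Barely random algorithms were introduced by Reingold, Westbrook, and Sleator (1994). The closest work we know is by Cosson and Massoulié (2024), who treat the seeds of a metrical task system algorithm as a cooperating team and bound their *average* cost. We are not aware of earlier work on the $k$th worst seed. Against an opponent who sees the player's moves, repeated games can require linearly many random bits (Hubáček, Naor, & Ullman, 2015).

The standard way to save bits is to expand a short seed into a long string of coins. For games of length $T$, sampling in the manner of Newman (1991) shows that $O(NT\ln q/\delta)$ coin strings suffice to turn failure probability $\delta/2$ into $\delta$. Bubeck et al. (2020) use this kind of argument for bandits. Expanding the seed in advance cannot give our bounds: it needs $\Omega(\sqrt T)$ seeds even to imitate a fair coin (Lemma A.1).

### 2.3. Borrowed techniques

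We control the vector of seed losses in the manner of Blackwell (1956). Capped exponential weights appear in Warmuth and Kuzmin (2008), with one common cap. Our caps depend on rank, and the *worst* seed gets the *smallest* cap, which makes the potential non-convex.

The rounding step combines the Droop quota from apportionment (see Balinski & Young, 1982) with a greedy rule like that of Jones and Carlsson (2019). When the learning rate changes we recompute the weights and do not restart, following the weight shifts of WMVP. Theorem 5.2 adapts the contact set argument of Alexandrov, Bakelman and Pucci (see Caffarelli & Cabré, 1995).

### 2.4. Our results

Section 3 presents a master algorithm that converts any randomized predictor into an $m$-seed algorithm. Section 4 tunes it, and Section 5 gives matching lower bounds. Table 1 lists the results for binary outcomes.

*Table 1.* Optimal values for $q=2$. Rows 3 and 4 assume $N\ge4\ln U$ and $\ln N=o(U)$, with $C>1$ and $\delta$ fixed.

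| Quantity | Value | Where |
|---|---|---|
| Ratio of rank $k$, for $k<N$ and any $m\ge k$ | $2^k/(2^k-1)$ | Corollary 5.1 |
| Expected ratio for an unknown seed distribution with probabilities at most $1/s$ | $1+1/s$ | Theorem 4.1, Lemma 5.1 |
| Seeds for regret $C\sqrt{U\ln N}$ with probability $1-\delta$ | $(1+o(1))\frac1{2\delta}\log_2\frac U{\ln N}$ | Corollary 5.2 |
| Seeds for expected regret $C\sqrt{U\ln N}$ | $\Theta(\sqrt{U/\ln N})$ | Corollary 5.2 |
| Fair bits for regret $O(\sqrt U)$ with probability $1-\delta>\frac12$, for fixed $N$ | $\log_2\log_2 U+O(1)$ | Corollary 5.3 |

## 3. The Rank-Capped Weights (RCW) algorithm

RCW operates a *base predictor*, which computes a distribution $p_t$ on $\mathcal D$ from the current advice and the past trials. Put $\ell_t=1-p_t(y_t)$. Then $\hat L_t=\ell_1+\dots+\ell_t$ is the expected loss of predicting at random from these distributions. We write $\hat L$ for its final value.

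Define integer *caps* $a_1\le a_2\le\cdots$ and their partial sums by
$$A_0=0,\qquad a_j=1+\Big\lfloor\frac{A_{j-1}}{q-1}\Big\rfloor,\qquad A_j=A_{j-1}+a_j. \tag{1}$$
For $q=2$ we get $a_k=2^{k-1}$ and $A_k=2^k-1$. For $k<q$ we get $A_k=k$. In general $(A_{j-1}+1)/(q-1)\le a_j\le A_{j-1}+1$. With $g=q/(q-1)$, induction gives
$$A_k\ge g^k-1,\qquad \frac{g^{k-1}}{q-1}\le a_k\le2^{k-1}. \tag{2}$$

The algorithm appears in Figure 1. Every seed performs the whole computation and outputs its own prediction. This adds $O(m\log m+mq)$ operations per trial to the base predictor.

> **RCW**
>
> **Input:** a base predictor, a real $\theta>0$, and rates $\lambda_1\ge\lambda_2\ge\dots>0$, which may be chosen online.
>
> - **Initialize** $B\leftarrow0$ and $M_i\leftarrow0$ for all seeds $i$.
> - **For** $t=1,2,\dots$
>   - **Rank** the seeds by decreasing $M_i$, breaking ties by index.
>   - **Weigh** rank $j$ by $w_j\leftarrow\min\{a_j,\ \theta e^{\lambda_t(M_{(j)}-B)}\}$, and set $W\leftarrow\sum_jw_j$.
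>   - **Receive** $p_t$, and give each letter $y$ the credit $c(y)\leftarrow(W+1)p_t(y)$.
>   - **Predict:** for $j=m,m-1,\dots,1$, the seed of rank $j$ predicts the first letter of largest credit, and that credit is reduced by $w_j$.
>   - **Receive** $y_t$ and update all $M_i$.
>   - **Update** $B\leftarrow B+b_t$, where $b_t=\lambda_t^{-1}\ln\big(1+(e^{\lambda_t}-1)\ell_t\big)$.

*Figure 1.* The RCW algorithm.

The weights can be as large as $2^{m-1}$. Even so, the rounding error is at most 1, because the worst seeds carry the small weights needed to make exact change.

**Lemma 3.1** (Rounding). *In each trial, the seeds that err have total weight at most $(W+1)\ell_t$.*

**Proof:** The caps are nondecreasing in $j$ and the exponentials are nonincreasing. Hence there is an $r\in\{0,\dots,m\}$ with $w_j=a_j$ for $j\le r$ and $w_j<a_{r+1}$ for $j>r$.

Call $\max\{\lceil c(y)\rceil-1,0\}$ the *need* of letter $y$. Needs never increase during the prediction step. We claim that for $j=r,r-1,\dots,0$, once ranks $j+1,\dots,m$ have predicted, the total need is at most $A_j$.

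First let $j=r$. The credits now sum to $A_r+1$. If none is negative, the total need is an integer strictly smaller than this sum, as required. Otherwise, at some step a largest credit became negative. Just before that step all credits were below $a_{r+1}$. Just after it one letter had need 0, so by (1) the total need was at most $(q-1)(a_{r+1}-1)\le A_r$.

Now assume the claim for $j\ge1$. The next weight is the integer $a_j$. If the largest credit exceeds $a_j$, the total need drops by exactly $a_j$. If not, one need becomes 0 and the others total at most $(q-1)(a_j-1)\le A_{j-1}$. In both cases the claim holds for $j-1$.

Since $A_0=0$, every final credit is at most 1. So the weight that predicts $y_t$ is at least $(W+1)p_t(y_t)-1$. Subtracting this from $W$ proves the lemma. □

Let $\psi(v)=v\ln(v/\theta)-v+\theta$, which is nonnegative for $v\ge0$. For $x\in\mathbb R$, and for $\mathbf x\in\mathbb R^m$ with sorted coordinates $x_{(1)}\ge\dots\ge x_{(m)}$, define
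$$\phi_\lambda(x,a)=\max_{0\le v\le a}\Big\{vx-\frac{\psi(v)}\lambda\Big\},\qquad \Phi_\lambda(\mathbf x)=\sum_{j=1}^m\phi_\lambda(x_{(j)},a_j).$$

**Lemma 3.2** (Potential).

1. *$\Phi_\lambda(\mathbf 0)\le0$, and $\Phi_\lambda(\mathbf x)$ does not increase when $\lambda$ decreases.*
2. *$\Phi_\lambda(\mathbf x)\le\sum_j\phi_\lambda(x_{\pi(j)},a_j)$ for every permutation $\pi$.*
3. *If $w=\min\{a,\theta e^{\lambda x}\}$, then $\phi_\lambda(x+h,a)-\phi_\lambda(x,a)\le w(e^{\lambda h}-1)/\lambda$ for all real $h$.*

**Proof:** Part 1 follows from $\psi\ge0$. The maximizing $v$ is $\min\{a,\theta e^{\lambda x}\}$, and this is also the derivative of $\phi_\lambda$ in $x$. It is nondecreasing in $a$. Thus $x\ge x'$ and $a\le a'$ imply
$$\phi_\lambda(x,a)+\phi_\lambda(x',a')\le\phi_\lambda(x',a)+\phi_\lambda(x,a').$$
Removing inversions one at a time gives part 2. The derivative at $x+u$ is at most $we^{\lambda u}$ for $u\ge0$ and at least $we^{\lambda u}$ for $u\le0$. Integrating from 0 to $h$ gives part 3. □

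By part 2, re-ranking the seeds after a trial never raises the potential. This is the reason for giving the smallest cap to the worst seed.

**Theorem 3.1.** *After any $T\ge1$ trials, and for all reals $v_j$ with $0\le v_j\le a_j$,*
$$\sum_{j=1}^mv_j\,(M_{(j)}-B)\ \le\ B+\frac1{\lambda_T}\sum_{j=1}^m\psi(v_j). \tag{3}$$

**Proof:** Let $\mathbf x$ have coordinates $M_i-B$. Fix a trial and drop the subscript $t$. Let $h_j$ be the change in the coordinate of the seed that had rank $j$ before the trial. It equals $1-b$ if that seed errs, and $-b$ otherwise. By Lemma 3.1 and the identity $(e^\lambda-1)\ell=e^{\lambda b}-1$,
$$\sum_jw_je^{\lambda h_j}\le e^{-\lambda b}\big(W+(e^\lambda-1)(W+1)\ell\big)=W+1-e^{-\lambda b}.$$
Apply part 2 of Lemma 3.2 with the old ranking, and then part 3. It follows that $\Phi_\lambda(\mathbf x)$ grows by at most $(1-e^{-\lambda b})/\lambda\le b$.

By part 1, the potential starts at or below 0 and does not grow when the rate changes. Hence $\Phi_{\lambda_T}(\mathbf x)\le B$ at the end. Finally, $\phi_\lambda(x_{(j)},a_j)\ge v_jx_{(j)}-\psi(v_j)/\lambda$ by definition, which gives (3). □

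## 4. Mistake bounds for RCW

We first tune RCW without any knowledge of the sequence.

**Theorem 4.1.** *Let $\Lambda=1+\ln m$ and $Q=\sqrt{\Lambda(\Lambda+\hat L)}$. Run RCW with any base predictor, $\theta=1/m$ and $\lambda_t=\sqrt{\Lambda/(\Lambda+\hat L_{t-1})}$. Then on every sequence and for every $k\le m$,*
$$M_{(k)}\le\frac1{A_k}\sum_{j=1}^ka_jM_{(j)}\le\Big(1+\frac1{A_k}\Big)\hat L+(k+4)Q. \tag{4}$$
*Also, for every $s\ge1$ and every distribution $\mu$ on the seeds with $\max_i\mu_i\le1/s$,*
$$\sum_i\mu_iM_i\le\Big(1+\frac1s\Big)\hat L+5Q. \tag{5}$$

**Proof:** Since $\lambda_t\le1$, we have $b_t\le(e^{\lambda_t}-1)\ell_t/\lambda_t\le(1+\lambda_t)\ell_t$. Since $\Lambda+\hat L_{t-1}\ge\hat L_t$,
$$B\le\hat L+\sqrt\Lambda\sum_{t:\,\ell_t>0}\frac{\ell_t}{\sqrt{\hat L_t}}\le\hat L+2Q.$$
Moreover $1/\lambda_T\le Q/\Lambda$.

For (4), take $v_j=a_j$ for $j\le k$ and $v_j=0$ otherwise. By (2),
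$$\sum_j\psi(v_j)\le A_k\ln(ma_k)-A_k+1\le A_kk\Lambda.$$
So (3) gives $\sum_{j\le k}a_jM_{(j)}\le(A_k+1)(\hat L+2Q)+A_kkQ$. Divide by $A_k$.

For (5), let $v_j$ be $s$ times the probability of the seed of rank $j$. Then $v_j\le1\le a_j$ and $\sum_j\psi(v_j)\le s\Lambda$. Apply (3) and divide by $s$. □

With AdaHedge as the base predictor, the ratio of rank $k$ is therefore at most $1+1/A_k$ for all $k$ simultaneously.

**Remark.** Let $q=2$, $m=3$ and $p_t\equiv(\frac12,\frac12)$, and let every outcome contradict the majority of the seeds. The seeds then make at least $2T$ mistakes in total. Together with (4) for $k=1,2,3$, this forces the counts to be $T$, $T/2$ and $T/2$, up to $O(\sqrt T)$. One seed takes the entire excess.

**Remark.** RCW does not know $\mu$. By (5), one sample from any source of min-entropy $h$ yields expected ratio at most $1+2^{-h}$. Lemma 5.1 shows that $h$ fair bits can do no better.

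When a bound on $L^*$ is known, we can also keep the optimal leading constant in the regret. The following lemma is a routine adaptation of Vovk's prediction function, and is proved in the appendix.

**Lemma 4.1.** *Let $R_0=\sqrt{U\ln N}+\ln N$. For every constant rate $\lambda>0$ there is a base predictor with $B\le(1+\lambda/4)(L^*+R_0)$ whenever $L^*\le U$.*

**Theorem 4.2.** *Let $k,s\ge1$ be integers with $k+s-1\le m$. RCW can be tuned so that, whenever $L^*\le U$,*
$$M_{(k+s-1)}\le\frac1s\sum_{j=k}^{k+s-1}M_{(j)}\le\Big(1+\frac1{sa_k}\Big)\Big(L^*+R_0+\sqrt{(U+R_0)\ln\frac{em}s}\Big).$$

**Proof:** Put $\Delta=\ln(em/s)$. Use $\theta=sa_k/m$, the constant rate $\lambda=2\sqrt{\Delta/(U+R_0)}$, and the predictor of Lemma 4.1. Take $v_j=a_k$ for $k\le j<k+s$ and $v_j=0$ otherwise. Then $\sum_j\psi(v_j)=sa_k\ln(m/s)$.

By (3), the average in the statement is at most $(1+\frac1{sa_k})B+\Delta/\lambda$. Now $\Delta/\lambda=\frac12\sqrt{(U+R_0)\Delta}$, and Lemma 4.1 gives $B\le L^*+R_0+\frac12\sqrt{(U+R_0)\Delta}$. □

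## 5. Lower bounds

In each construction, any surplus experts copy an existing one.

### 5.1. Many experts

We begin with the elementary bound on averages mentioned in the introduction.

**Lemma 5.1.** *For any $s$ deterministic algorithms and any $U$, there is a sequence with $L^*\le U$ on which they average at least $(1+1/s)U$ mistakes.*

**Proof:** Use two experts that always predict 0 and 1. The outcome is 1 if no algorithm predicts 1, and 0 otherwise. After $n_0$ zeros and $n_1$ ones there have been at least $n_0+sn_1$ mistakes, and $L^*=\min\{n_0,n_1\}$. Stop as soon as $L^*=U$ or $n_0+n_1=(s+1)U$. □

To hurt *each* of $k$ algorithms, the adversary runs exponential weights over them.

**Theorem 5.1.** *Let $N>k(q-1)$ and $\epsilon=1/\big((q-1)^2(g^k-1)\big)$. For any $k$ deterministic algorithms and any $U$, there is a sequence with $L^*\le U$ on which each of them makes at least*
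$$(1+\epsilon)(U-1)-2\sqrt{U\ln k}$$
*mistakes.*

**Proof:** Put $\rho=1+\epsilon\le2$, and for $0\le j\le k$ let
$$\tau_j=\frac{g^{k-j}-1}{g^k-1},\qquad d_j=\frac{\tau_j}{q-1},\qquad\pi_j=\frac{d_j+\epsilon}\rho.$$
For $q=2$ this gives $\pi_j=2^{-j}$. In general $\tau_0=1$, $\tau_k=0$, and
$$\tau_{j-1}-\tau_j=d_j+(q-1)\epsilon. \tag{6}$$
The $\pi_j$ are positive and decreasing, and (6) implies $(q-1)\pi_1\le1/\rho<1$. Set $\pi_{k+1}=0$.

*The experts.* For each $n\in\{1,\dots,k\}$ and each letter $y\ne0$, create an expert $(n,y)$ of mass $\pi_n-\pi_{n+1}$. One more expert always predicts 0 and brings the total mass to 1. In a trial of *type* $j$, expert $(n,y)$ predicts $y$ if $n\ge j$, and 0 otherwise. Each nonzero letter then has mass $\pi_j$. Let $\bar L$ be the mass-weighted average of the experts' total losses, so that $L^*\le\bar L$.

*One trial.* Let $\eta=\sqrt{(\ln k)/U}$. Give the algorithms weights proportional to $e^{-\eta M_i}$ and summing to 1. Let $t_j$ be the total weight outside the $j$ heaviest, and take the least $j\ge1$ with $t_j\le\tau_j$. Then $t_{j-1}\ge\tau_{j-1}$. By (6), each of the $j$ heaviest algorithms has weight at least $d_j+(q-1)\epsilon$. Play a trial of type $j$, and consider two cases.

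(i) Some nonzero letter is predicted by weight at most $d_j$. Make it the outcome. The erring weight is at least $1-d_j=\rho(1-\pi_j)$.

(ii) Every nonzero letter is predicted by weight more than $d_j$. Together these letters have weight more than $\tau_j\ge t_j$, so one of the $j$ heaviest algorithms predicts one of them. Make the outcome 0. The erring weight is at least
$$d_j+(q-1)\epsilon+(q-2)d_j=\rho(q-1)\pi_j.$$

In both cases the erring weight is at least $\rho$ times the increase in $\bar L$.

*The whole game.* Each increase lies between a positive constant and 1, so we can stop with $U-1\le\bar L\le U$. For $k=1$ we are done. Otherwise, a trial with erring weight $f$ multiplies $\sum_ie^{-\eta M_i}$ by $1-(1-e^{-\eta})f$. Hence $e^{-\eta M_i}\le k\exp(-(1-e^{-\eta})\rho\bar L)$ for every $i$, and
$$M_i\ge\Big(1-\frac\eta2\Big)\rho\bar L-\frac{\ln k}\eta\ge\rho(U-1)-2\sqrt{U\ln k}.\qquad\square$$

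**Corollary 5.1.** *Let $m\ge k$. For $q=2$ and $N>k$, the optimal ratio of rank $k$ is exactly $2^k/(2^k-1)$. For general $q$ and $N>k(q-1)$, it lies between*
$$1+\frac1{(q-1)^2(g^k-1)}\quad\text{and}\quad1+\frac1{g^k-1}.$$
*If both $q$ and $N$ exceed $k$, it is exactly $1+1/k$.*

**Proof:** Theorem 4.1 and (2) give the upper bounds. Theorem 5.1, applied to any $k$ seeds, gives the first two lower bounds. For the last one, use $k+1$ distinct constant experts, and always choose one of their letters that none of $k$ fixed seeds predicts. After $T$ trials these seeds have $T$ mistakes each, while $L^*\le kT/(k+1)$. □

**Corollary 5.2.** *Fix $q$, $C>1$ and $\delta,\zeta\in(0,1)$. Let $U\to\infty$ with $N\ge q^2\ln U$ and $\ln N=o(U)$. Put $X=\sqrt{U/\ln N}$ and $m_0=\delta^{-1}\log_gX$. Consider the requirement that the regret be at most $C\sqrt{U\ln N}$ on sequences with $L^*\le U$.*

*For large $U$, it can be met with probability $1-\delta$ if $m\ge(1+\zeta)m_0$, and cannot if $m\le(1-\zeta)m_0$. The least $m$ for which it can be met in expectation is $\Theta(X)$.*

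**Proof:** Note that $X\to\infty$, $U/X=\sqrt{U\ln N}$, $R_0\sim\sqrt{U\ln N}$ and $\sqrt{U+R_0}=o(R_0)$.

Let $m\ge(1+\zeta)m_0$. Take the least $k$ with $a_k\ge X$, so that $k\le\delta m_0+O(1)$ by (2). Take $s=\lfloor\delta m\rfloor-k+1$. Then $s\to\infty$ and $m/s=O(1)$. By Theorem 4.2, the seed of rank $\lfloor\delta m\rfloor$ has regret at most $(1+o(1))\sqrt{U\ln N}$.

Let $m\le(1-\zeta)m_0$, and take $k=\lfloor\delta m\rfloor+1\le m$. Then $g^k\le gX^{1-\zeta}$. Since $\ln g\ge1/q$, we have $k\le\frac q2\ln U+1$, and so $k(q-1)<N$. By Theorem 5.1, some sequence gives $k>\delta m$ seeds regret at least $(\Omega(X^\zeta)-O(1))\sqrt{U\ln N}$.

In expectation, Lemma 5.1 requires $m\ge X/C$. Theorem 4.2 with $k=1$ and $s=m$ shows that $m=\lceil2X/(C-1)\rceil$ suffices. □

### 5.2. Two experts

For $q=2$, the condition $N>k$ in Theorem 5.1 is necessary, since otherwise each expert can be copied by one of the $k$ algorithms. In particular, with two experts one fair bit gives zero regret with probability at least $1/2$. We now show that any larger success probability requires logarithmically many seeds. Here the adversary cannot choose its victims in advance, and we use a volume argument.

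**Theorem 5.2.** *For each $0\le\delta<1/2$ there is a constant $C_\delta$ with the following property. Let two experts always predict 0 and 1, let $T\ge1$ be an integer, and let $R>0$. Suppose that on every binary sequence of length at most $T$, at most $\delta m$ of the $m$ seeds have regret above $R$. Then $\min\{R,T/R\}\le C_\delta^m$.*

**Proof:** We may assume that the seeds predict only 0 or 1. Put
$$\gamma=\frac{1-2\delta}7,\qquad K=\frac{64}{\gamma^3},\qquad S=\frac{8R}\gamma,\qquad\epsilon=\frac K{2S}+\frac{2S}T.$$
For an outcome sequence $\mathbf y$ of length $|\mathbf y|\le T$, let $z(\mathbf y)\in\mathbb R^m$ have coordinates $(2M_i-|\mathbf y|)/S$. Since $L^*\le|\mathbf y|/2$, at most $\delta m$ of them exceed $\gamma/4$. The two one-letter extensions of $\mathbf y$ move this point to $z(\mathbf y)\pm u/S$, for a sign vector $u=u(\mathbf y)\in\{-1,1\}^m$.

Let $h(x)=\operatorname{sgn}(x)(1-e^{-|x|})$. Then $|h|\le1$, both $h$ and $h'$ are 1-Lipschitz, and $h''(x)=h(x)-\operatorname{sgn}(x)$ for $x\ne0$. Using the Euclidean norm, define
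$$H(z)=\sum_ih(z_i-\gamma),\qquad V(z)=H(z)-\frac\gamma2\|z\|^2,$$
$$F(z,\mathbf y)=V(z)-\frac K2\|z-z(\mathbf y)\|^2-\frac{2m|\mathbf y|}T.$$
Call $(z,\mathbf y,\xi)$ a *contact* if $\|\xi\|\le\gamma\sqrt m$ and $(z,\mathbf y)$ maximizes $F(z,\mathbf y)+\xi\cdot z$ over all $z\in\mathbb R^m$ and $|\mathbf y|\le T$. Every such $\xi$ has a contact. We will bound the volume of the set of contact points $z$ from both sides.

At $z=0$ and the empty sequence, the objective is at least $-\gamma m$. Also $\xi\cdot z\le\gamma m+\gamma\|z\|^2/4$. So every contact satisfies
$$\frac\gamma4\|z\|^2+\frac K2\|z-z(\mathbf y)\|^2+\frac{2m|\mathbf y|}T\le H(z)+2\gamma m<2m. \tag{7}$$

*Step 1: the slope along $u$ is small.* Fix a contact and let $u=u(\mathbf y)$. Optimality in $z$ gives $\nabla V(z)+\xi=K(z-z(\mathbf y))$. By (7) we have $|\mathbf y|<T$, so $F(z,\mathbf y)$ is at least the value of $F(z,\cdot)$ at both extensions of $\mathbf y$. Expanding the squares gives
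$$|(\nabla V(z)+\xi)\cdot u|\le m\epsilon. \tag{8}$$

*Step 2: $V$ is convex along $u$.* By (7), $z$ and $z(\mathbf y)$ differ by more than $\gamma/4$ in at most $\gamma m$ coordinates. So for $0\le\sigma\le\gamma/4$, all but at most $(\delta+\gamma)m$ coordinates of $z+\sigma u$ are below $\gamma$. Also (7) gives $H(z)\ge-2\gamma m$, and hence $H(z+\sigma u)\ge-3\gamma m$. For all but finitely many such $\sigma$, the identity for $h''$ yields
$$\frac{d^2}{d\sigma^2}V(z+\sigma u)\ge-3\gamma m+(1-2\delta-2\gamma)m-\gamma m=\gamma m. \tag{9}$$

*Step 3: $\xi$ is a monotone Lipschitz function of $z$.* Let $(z',\mathbf y',\xi')$ be another contact. The gradient of $F(\cdot,\mathbf y)$ is $2K$-Lipschitz and equals $-\xi$ at $z$. This and the optimality of the two contacts give, for every $v\in\mathbb R^m$,
$$\begin{aligned}
F(z,\mathbf y)-\xi\cdot v-K\|v\|^2&\le F(z+v,\mathbf y),\\
F(z+v,\mathbf y)+\xi'\cdot(z+v)&\le F(z',\mathbf y')+\xi'\cdot z',\\
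F(z',\mathbf y')+\xi\cdot z'&\le F(z,\mathbf y)+\xi\cdot z.
\end{aligned}$$
Add these and take $v=(\xi'-\xi)/(2K)$ to obtain
$$\|\xi'-\xi\|^2\le4K\,(\xi'-\xi)\cdot(z'-z). \tag{10}$$

*Step 4: volumes.* For a sign vector $u$, let $\Gamma_u$ be the compact set of points $z$ that occur in contacts with $u(\mathbf y)=u$. Let $\omega$ be the volume of a ball of radius $\sqrt m$. By (10), $z\mapsto\xi$ is a well-defined $4K$-Lipschitz map from $\bigcup_u\Gamma_u$ onto the ball of radius $\gamma\sqrt m$. Therefore
$$\gamma^m\omega\le(4K)^m\sum_u\operatorname{vol}(\Gamma_u). \tag{11}$$

Now suppose that $z$ and $z'=z+\sigma u$ both lie in $\Gamma_u$, with $0<\sigma\le\gamma/4$. By (8), (9) and (10),
$$2m\epsilon\ge(\nabla V(z')-\nabla V(z))\cdot u+(\xi'-\xi)\cdot u\ge\gamma m\sigma.$$
Thus $\sigma\le2\epsilon/\gamma$. So the translates $\Gamma_u+j(3\epsilon/\gamma)u$, for integers $0\le j\le\gamma^2/(12\epsilon)$, are disjoint. By (7) they lie in the ball of radius $3\sqrt{m/\gamma}$, and hence
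$$\operatorname{vol}(\Gamma_u)\le\frac{12\epsilon}{\gamma^2}\Big(\frac3{\sqrt\gamma}\Big)^m\omega.$$
There are $2^m$ sign vectors, so (11) gives $\epsilon\ge\frac{\gamma^2}{12}\big(\gamma^{3/2}/(24K)\big)^m$. On the other hand,
$$\epsilon=\frac4{\gamma^2R}+\frac{16R}{\gamma T}\le\frac7{\gamma^2\min\{R,T/R\}}.$$
Since $\gamma$ and $K$ depend only on $\delta$, the theorem follows. □

**Corollary 5.3.** *Fix $N,q\ge2$, $0<\delta<1/2$ and a sufficiently large constant $C$. The least number of fair bits that gives regret at most $C\sqrt U$ with probability $1-\delta$, on every sequence with $L^*\le U$, is $\log_2\log_2U+O(1)$.*

**Proof:** In Theorem 4.2 take the least $k$ with $a_k\ge\sqrt U$, take $s=k$, and let $m$ be the least power of two that is at least $2k/\delta$. For the lower bound apply Theorem 5.2 with $T=2U$ and $R=C\sqrt U$. □

## 6. Concluding remarks

Two cases remain open. For $3\le q\le k$ we know the optimal ratio of rank $k$ only up to a factor $(q-1)^2$ in its excess over 1. For $N\le k$ the ratio may depend on $m$. With two experts it is 1 when $k>\lceil m/2\rceil$, and Theorem 5.2 implies that it exceeds 1 when $k\le\lceil m/2\rceil$, but we do not know its value there.

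Our bounds hold at the end of every sequence, and so at every fixed time. The identity of the bad seeds may change during the game, and we do not claim that most seeds are good at all times at once.

Finally, RCW relies on full information, which lets each seed compute the losses of all the others. Other online problems share this feature, and it would be interesting to find the optimal ratio of rank $k$ for paging or metrical task systems.

## Appendix A: Some proofs

### A.1. Proof of Lemma 4.1

Let $\beta=e^{-\eta}$, with $0<\eta<4$ chosen below. Give an expert with loss $L$ the weight $\beta^L$, and let $r_t(y)$ be the fraction of the weight that predicts $y$ in trial $t$. Define
$$\kappa=\frac{\ln\frac{1+e^\lambda}2}{\ln\frac2{1+\beta}},\qquad f(r)=\frac{e^\lambda-(\beta+(1-\beta)r)^{-\kappa}}{e^\lambda-1}.$$
The function $f$ is increasing and concave, with $f(\frac12)=\frac12$ and $f(1)=1$. Hence $f(r)\le r$ for $r\le\frac12$.

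Suppose that $n$ letters have $f(r_t(y))>0$. These values sum to at most 1. This is clear for $n\le1$, and for $n\ge2$ Jensen's inequality bounds the sum by $nf(1/n)\le1$. So we can choose a distribution with $p_t(y)\ge f(r_t(y))$ for all $y$. It satisfies
$$e^{\lambda b_t}\le\big(\beta+(1-\beta)r_t(y_t)\big)^{-\kappa}.$$
The expression in parentheses is the factor by which the total expert weight changes. That weight starts at $N$ and ends at no less than $\beta^{L^*}$. Thus $\lambda B\le\kappa(\ln N+\eta L^*)$.

From $\ln\cosh x\le x^2/2$ we get $\ln\frac{1+e^\lambda}2\le\frac\lambda2(1+\frac\lambda4)$ and $\ln\frac2{1+\beta}\ge\frac\eta2(1-\frac\eta4)$. Take $\eta=4z/(1+z)$ with $z=\sqrt{\ln N/(4U+\ln N)}$. Then
$$\frac B{1+\lambda/4}\le(1+z)L^*+\frac{(1+z)^2}{4z}\ln N\le L^*+\frac{\sqrt{(4U+\ln N)\ln N}+\ln N}2\le L^*+R_0.\qquad\square$$

### A.2. Seeds expanded in advance

**Lemma A.1.** *For any $m$ fixed prediction strings $x^1,\dots,x^m\in\{-1,1\}^T$, there is an outcome string on which at least half of them make at least $T/2+(T/m-m)/2$ mistakes.*

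**Proof:** Ball (1991, Theorem 2) shows that for any $m$ unit functionals on a finite-dimensional normed space, some point of the unit ball gives each of them absolute value at least $1/m$. So there is a $y\in[-1,1]^T$ with $|y\cdot x^i|\ge T/m$ for all $i$.

Among the points of the cube with the same $m$ inner products, take an extreme one. At most $m$ of its coordinates differ from $\pm1$, and rounding them to the nearest sign changes each inner product by at most $m$. After negating the result if necessary, at least half of the inner products are at most $m-T/m$. String $i$ makes $(T-y\cdot x^i)/2$ mistakes. □

Hence keeping more than half of the strings within $O(\sqrt T)$ of the $T/2$ expected mistakes of a fair coin requires $m=\Omega(\sqrt T)$.
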